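# Unraveling from Censored Data: Small Correlation Errors in Stopping Problems with Cumulative Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

I show that a small mistake about serial correlation can destroy the entire value of waiting. Agents face an optimal-stopping problem with independent Gaussian draws, in which they expect each good draw to bring a lasting benefit. They wrongly think that past draws predict future ones, and they estimate a separate mean for each period from their predecessors' censored histories. If the expected gain or loss from waiting one period is small relative to the perceived predictability, then in every steady state almost everyone stops at once, however long the horizon. The error may have either sign and may be nonlinear. In particular, for a class of smooth Brownian stopping problems, a gambler's-fallacy or hot-hand bias with geometrically fading memory leads to immediate stopping as decisions become frequent. Under such a bias, Bayesian learning from independent Gaussian priors almost surely produces the collapse, provided memory lasts one period or payoffs are additive. When both hold, I find a sharp threshold between collapse and near-efficiency. In that case, leaving a share $\varepsilon$ of histories uncensored limits the loss to order $\log(1/\varepsilon)$.

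# 1 Introduction

Many worthwhile projects pay off slowly. The expected gain from developing a startup for one more week, or holding an asset for one more day, is tiny compared with the noise over the same interval. These gains add up only if the owner declines many opportunities to quit. An owner who does not know the returns at each stage must learn them from earlier projects, whose records end when their owners quit.

He (2018, 2022) discovered that such records mislead people who misperceive serial correlation. In his two-period problems, believers in the gambler's fallacy become pessimistic and stop too early. That distortion is small when the bias is small. One might expect it to matter even less in a long project, where so much is lost by quitting early.

This paper shows that the distortion can instead consume the whole surplus. I keep He's Gaussian framework, in which agents fit a separate, unrestricted mean to each period. I allow any finite horizon and study problems in which draws accumulate, so that agents expect a good draw to raise every later payoff. Let $m$ bound the true expected change in payoff from waiting one period. Let $\alpha$ be a lower bound on how strongly the agent's forecast responds to the latest draw.

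Theorem 1 says that if $m/\alpha$ is below a constant, then in every steady state and every period, the probability of continuing is at most
$$2\exp(-c\,\alpha^2/m^2).$$
The constants depend only on bounds on the slopes of the payoffs. They do not depend on the horizon, so the forgone surplus can be arbitrarily large.

To see the mechanism, consider the last decision in a project with a small positive drift. The agents who continue are those whose forecast of the last increment is positive. Their forecasts contain no information, so on average they are disappointed, and their successors lower the estimated mean. The revisions end only when the average forecast *among those who continue* equals the true drift. These forecasts are all positive and have a tiny average, so they must be crowded against the cutoff. With Gaussian draws, this happens only when the cutoff is far out in the tail. Almost nobody continues, the last period carries almost no option value, and the argument applies again one period earlier. The proof shows that the leftover option values do not build up, no matter how many times the argument is repeated.

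Frequent decisions make the hypothesis automatic. Over an interval of length $\Delta$, drift is of order $\Delta$ and noise is of order $\sqrt\Delta$. Corollary 1 considers a smooth payoff, increasing at bounded rates in a Brownian state, and a bias of either sign with geometrically fading memory. As $\Delta\to0$, all steady states stop at the first opportunity. This remains true if the bias vanishes too, provided it vanishes more slowly than $\sqrt\Delta$.

Three further results describe when the collapse occurs.

- **Learning produces it.** Take a geometric bias with either one-period memory or additive payoffs, and let $m/\alpha$ be small. Large generations unravel from any initial belief. Bayesians who arrive one at a time, with independent Gaussian priors, unravel almost surely (Theorem 2).
- **The transition is sharp.** With additive payoffs, constant drift and one-period memory, there is a critical drift. As the horizon grows, agents obtain a vanishing share of the surplus below it and almost all of the surplus above it. For small biases, the critical drift is about $0.448\,\alpha$ standard deviations per period (Proposition 1).
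- **A little uncensored data prevents it.** In the same example, suppose a share $\varepsilon$ of histories is recorded to the end. The loss is then at most of order $\log(1/\varepsilon)$ at every horizon. This order is exact when the drift is small and the horizon is long (Proposition 3).

The results do not cover search without recall, where old draws have no lasting value. Nor do they cover agents who know that all periods share one mean.

## 1.1 Related Theoretical Work

The model and the censoring effect are due to He (2018, 2022). He characterizes steady states and proves convergence of learning in two-period problems, and the published version also treats other correlational mistakes. Appendix C of He (2018) computes the inferences drawn from a *given* stopping rule over many periods, using the bias of Rabin and Vayanos (2010). I determine beliefs and stopping rules jointly over many periods, and the unraveling comes from their interaction across periods. Steady states are Berk–Nash equilibria (Esponda and Pouzo, 2016).

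Two ingredients of the mechanism are familiar. Choosing on the basis of noisy forecasts leads to disappointment (Harrison and March, 1984; Smith and Winkler, 2006). Conditioning on an endogenously selected pool can unravel a market (Akerlof, 1970), and naive inference can make this worse (Esponda, 2008). Here there is no counterparty and no private information. The selection is on a signal that predicts nothing.

Frick, Iijima, and Ishii (2020, 2023) show that vanishing misspecification can cause extreme learning failures in social learning and in costly information acquisition. The present mechanism is a backward induction over the periods of one decision problem. Ebert and Strack (2015) obtain an extreme prediction for stopping a diffusion, but from time-inconsistent preferences. My agents are time-consistent expected-utility maximizers. Among recent papers, Li and Liu (2026) rank biases in sequential sampling as the sampling cost vanishes, and Satpathy (2026) studies learning with coarse categories in Markov decision problems.

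The result also differs from the usual bandit trap, in which a pessimistic belief survives because it is never tested. In the steady states below, every period is reached with positive probability, and every estimate fits an infinite sample.

## 1.2 Roadmap

Section 2 sets up the model, and Section 3 gives the preliminary results. Section 4 solves an example. Section 5 proves the main theorem, Section 6 turns to learning dynamics, and Section 7 adds uncensored histories. Proofs not given in the text are in Appendix A.

# 2 Model

## 2.1 The Stage Game

There are $L\ge2$ periods. The draws $X_t\sim\mathcal N(\mu_t^\bullet,\sigma^2)$ are objectively independent. I work with the standardized draws $\xi_t=(X_t-\mu_t^\bullet)/\sigma$. An agent who stops in period $t$ receives $u_t(\xi_1,\dots,\xi_t)$.

A **strategy** is a stopping time $\tau\in\{1,\dots,L\}$, possibly using private randomization. The **history** of a stage game records the draws up to period $\tau$ and no others.

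I write $\mathbb P$ and $\mathbb E$ for objective probability and expectation, and $\mathbb E_t$ for the objective expectation given the first $t$ draws. The variable $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$. Also, $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

## 2.2 Subjective Models of Draws

Agents are dogmatic about how the past predicts the future, but they are uncertain about the level of each period's draw.

**Definition 1.** Fix measurable functions $H_t(\xi_1,\dots,\xi_t)$ for $1\le t<L$, and put $H_0=0$. For $\theta=(\theta_0,\dots,\theta_{L-1})\in\mathbb R^L$, the **subjective model** $\Xi(\theta)$ specifies
$$\xi_{t+1}\mid(\xi_1,\dots,\xi_t)\sim\mathcal N(D_t,1),\qquad D_t:=\theta_t+H_t.$$

The true conditional mean is zero, so $D_t$ is the agent's forecast error. Standardizing is only the analyst's notation: it measures the unknown intercepts relative to the truth.

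**Definition 2.** The bias is **geometric** if
$$H_t=\gamma\sum_{j\le t}\delta^{t-j}\xi_j,\qquad 0\le\delta<1,\quad -1<\gamma<1-\delta,\quad \gamma\ne0.$$

The case $\gamma<0$ is the gambler's fallacy of Rabin and Vayanos (2010), and $\gamma>0$ is a belief in hot hands. When $\delta=0$, memory lasts one period. Under a geometric bias, $\theta$ is an invertible affine function of the perceived unconditional means, which are He's "fundamentals." Correct fundamentals correspond to $\theta=0$.

Define the **residuals** $z_t=\xi_t-H_{t-1}$. They determine the draws recursively. Under $\Xi(\theta)$ they are independent, with $z_{t+1}\sim\mathcal N(\theta_t,1)$. Define the **drift** $m_t=\mathbb E_t[u_{t+1}]-u_t$. A function "has slopes in $[\lambda,\Lambda]$" if all its difference quotients lie in that interval. I maintain the following assumption.

**Assumption 1.** *There are positive constants $\alpha$, $m$ and $\lambda\le\Lambda$ such that:*

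*(a) For $1\le t<L$, $H_t$ is square-integrable. Given the earlier draws, it is monotone in $\xi_t$, with difference quotients at least $\alpha$ in absolute value.*

*(b) As a function of $(z_1,\dots,z_t)$, each $u_t$ has slopes in $[\lambda,\Lambda]$ in every coordinate.*

*(c) $|m_t|\le m$ for $1\le t<L$.*

Part (a) says that the latest draw moves the forecast. The direction may depend on the period and on the history. Part (b) says that a good draw brings a lasting and bounded benefit, even after allowing for the reversals or streaks that the agent expects to follow it.

**Example 1** (Accumulation). Let $u_t=\sum_{j\le t}(\mu+\xi_j)$ with $\mu>0$. Every strategy earns $\mu\,\mathbb E[\tau]$, so the optimal strategy continues to the end and earns $\mu L$. ♦

**Example 2** (Frequent decisions). A project's state is
$$Y(s)=y_0+\int_0^s\mu^\bullet(v)\,dv+\sigma_0W(s),\qquad 0\le s\le T,$$
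where $W$ is a Brownian motion, $\sigma_0>0$, and $\mu^\bullet$ is bounded. Stopping at time $s$ pays $g(s,Y(s))$. Here $g\in C^{1,2}$, the derivatives $g_s$ and $g_{yy}$ are bounded, and $g_y$ lies between two positive constants.

The agent may stop at the times $\Delta,2\Delta,\dots,T$, where $\Delta=T/L$. The draws are the increments of $Y$. Rescaling payoffs does not affect behavior, so I put $u_t=g(t\Delta,Y(t\Delta))/\sqrt\Delta$. ♦

*Claim* 1. Under a geometric bias, both examples satisfy Assumption 1 with $\alpha=|\gamma|$ and with $\lambda,\Lambda$ independent of $L$. In Example 1, $m=\mu$, and if $\delta=0$ one may take $\lambda=1-\alpha$ and $\Lambda=1/(1-\alpha)$. In Example 2, $m$ may be taken to be a constant multiple of $L^{-1/2}$.

## 2.3 Steady States

**Definition 3.** A **steady state** is a pair $(\theta,\tau)$ such that:

1. $\tau$ maximizes expected payoff under $\Xi(\theta)$.
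2. $\theta$ minimizes the Kullback–Leibler divergence of the objective distribution of histories under $\tau$ from the subjective one.

As in He (2018), agents understand the censoring and account for it correctly within their model.

# 3 Stopping Rules and Inference

Fix $\theta$. Put $V_L=u_L$ and $C_L=0$. For $t<L$, let $C_t$ be the subjective conditional expectation of $V_{t+1}$ minus $u_t$, and let $V_t=u_t+C_t^+$. Thus $C_t$ is the perceived gain from continuing. A strategy is subjectively optimal exactly when, almost surely, it continues if $C_t>0$ and stops if $C_t<0$.

The first lemma expresses $C_t$ through $O_t:=\mathbb E_t[C_{t+1}^+]$, the *objective* expectation of the next period's perceived option value.

**Lemma 1.** *For $1\le t<L$ there is a history-dependent $\omega_t\in[\lambda,\Lambda]$ such that*
$$C_t=m_t+O_t+\omega_tD_t.\tag{1}$$

*Proof.* Maxima and averages of functions with slopes in $[\lambda,\Lambda]$ again have slopes in $[\lambda,\Lambda]$. The residuals are subjectively independent. So, by backward induction, each $V_j$ has slopes in $[\lambda,\Lambda]$ in each of $z_1,\dots,z_j$.

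Fix the first $t$ draws, and let $v(x)$ be the value of $V_{t+1}$ when $\xi_{t+1}=x$. Then $v$ has slopes in $[\lambda,\Lambda]$, so
$$C_t+u_t=\mathbb E[v(Z+D_t)]=\mathbb E[v(Z)]+\omega_tD_t$$
for some $\omega_t\in[\lambda,\Lambda]$. Finally, $\mathbb E[v(Z)]=\mathbb E_t[V_{t+1}]=u_t+m_t+O_t$. □

In particular, the agent continues whenever $D_t>m/\lambda$. By Assumption 1(a), she therefore reaches every period with positive probability.

By the chain rule, the divergence in Definition 3 equals $\frac12\sum_{t=0}^{L-1}\mathbb E[D_t^2\mathbf 1_{\{\tau>t\}}]$. Its minimizer is
$$\theta_t=-\mathbb E[H_t\mid\tau>t],\qquad\text{equivalently}\qquad \mathbb E[D_t\mid\tau>t]=0.\tag{2}$$
For linear biases, this is Proposition A.2 of He (2018). It says that forecasts are right on average among those who continue.

The second lemma makes precise the idea that forecasts can be crowded against a cutoff only in the far tail.

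**Lemma 2.** *Let $Q=\mathbb P(\,\cdot\mid\tau\ge t)$ and $0<s\le\alpha/2$. If $Q(H_t\ge y+s)\le\frac12Q(H_t\ge y)$, then*
$$Q(H_t\ge y)\le\exp\left(-\frac{\alpha^2}{10s^2}\right).$$

*Proof.* Put $a=s/\alpha$ and $q=Q(H_t\ge y)$. Under $Q$, the draw $\xi_t$ is standard normal and independent of the earlier draws. Obtain $Q'$ by shifting $\xi_t$ a distance $a$ in the direction that raises $H_t$. Then $Q'(H_t\ge y+s)\ge q$.

For $k>1$, the $L^k(Q)$ norm of $dQ'/dQ$ is $e^{(k-1)a^2/2}$. Hölder's inequality gives $q\le e^{(k-1)a^2/2}(q/2)^{1-1/k}$, that is,
$$q\le\exp\{(k-1)(ka^2/2-\ln2)\}.$$
Take $k=1/(2a^2)\ge2$. Then $k-1\ge1/(4a^2)$ and $\ln2-ka^2/2>0.4$, which proves the bound. □

# 4 Illustrative Example: Accumulation with One-Period Memory

## 4.1 A Sharp Threshold

Let $\ell(k)=\phi(k)/\Phi(k)$ and
$$G(k)=k+\ell(k)=\mathbb E[k-Z\mid Z\le k].$$
It is standard that $\ell$ decreases to zero, that $G$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$, and that $G(k)\sim1/|k|$ as $k\to-\infty$.

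**Proposition 1.** *Consider Example 1 with a geometric bias and $\delta=0$. Each horizon has a unique steady state. There is a threshold $\mu^*(\gamma)\in(0,\infty)$ such that:*

*(a) If $\mu<\mu^*(\gamma)$, then $\mathbb E[\tau]$ is bounded as $L\to\infty$.*

*(b) If $\mu>\mu^*(\gamma)$, then $\mathbb E[L-\tau]$ is bounded as $L\to\infty$.*

*Moreover,*
$$\lim_{\gamma\to0}\frac{\mu^*(\gamma)}{|\gamma|}=\kappa:=\max_k\,(1-\Phi(k))\,G(k)\approx0.448.$$

So the long-horizon share of the surplus jumps from zero to one at $\mu^*(\gamma)$. The proof makes the following calculation exact. Suppose an agent with $n$ periods left continues with probability $\Phi(k_n)$. For small $\alpha=|\gamma|$, equations (1) and (2) give
$$G(k_{n+1})\approx\mu/\alpha+\Phi(k_n)G(k_n).$$
If this recursion has a fixed point, the pessimism that starts at the deadline travels all the way back to the first period. Otherwise it stays near the deadline.

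## 4.2 Removing the Bias or the Censoring

Neither ingredient causes the collapse alone. If $H_t\equiv0$, then by (2) any dataset that reaches every period yields $\theta=0$, and behavior is optimal.

Now keep a geometric bias, with any $\delta$, but let every history record all $L$ draws. Since $\mathbb E[H_t]=0$, agents again infer $\theta=0$. In Example 1, the perceived gain from continuing to the end is then
$$\mu(L-t)+H_t(1+\rho+\dots+\rho^{L-t-1}),\qquad\rho:=\delta+\gamma\in(-1,1).$$
Stopping at $t$ therefore requires $|H_t|\ge(1-|\rho|)\mu(L-t)$.

Let $\mu$ be proportional to $L^{-1/2}$, as it is when decisions are frequent. The variance of $H_t$ is bounded, so for each $\eta>0$ a union bound gives $\mathbb P(\tau\le(1-\eta)L)\to0$. Without censoring, biased agents obtain the whole surplus in the limit. The next section shows that with censoring they obtain none of it.

# 5 Unraveling in General Stopping Problems

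**Theorem 1.** *Suppose Assumption 1 holds with*
$$m\le\frac{\alpha\lambda}{64\sqrt{\ln(12\Lambda/\lambda)}}.\tag{3}$$
*Let $\tau$ be subjectively optimal under $\Xi(\theta)$, and suppose that*
$$\mathbb E[D_t\mid\tau>t]\le m/\lambda\qquad\text{for }1\le t<L,\tag{4}$$
*as is the case in every steady state. Then, for $1\le t<L$,*
$$\mathbb P(\tau>t\mid\tau\ge t)\le\bar p:=2\exp\left\{-\left(\frac{\alpha\lambda}{64m}\right)^2\right\}\le\frac16.$$
*Consequently, whatever the horizon,*
$$\mathbb E[\tau]\le\frac1{1-\bar p},\qquad\big|\mathbb E[u_\tau]-\mathbb E[u_1]\big|\le\frac{m\bar p}{1-\bar p}.$$

*Proof.* Put $r=2m/\lambda$ and $p_t=\mathbb P(\tau>t\mid\tau\ge t)$. Condition (3) implies $10r\le\alpha/2$ and $\bar p\le\lambda/(6\Lambda)$. I show by backward induction that
$$\mathbb E[O_t\mid\tau>t]\le m,\tag{5}$$
obtaining $p_t\le\bar p$ along the way. Since $O_{L-1}=0$, (5) holds at $t=L-1$. Suppose it holds at $t$.

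**Step 1: Those who continue have small forecast errors.** On $\{\tau>t\}$ we have $C_t\ge0$, so (1) gives $\lambda D_t^-\le m+O_t$. By (5), and then by (4),
$$\mathbb E[D_t^-\mid\tau>t]\le r,\qquad\mathbb E[D_t^+\mid\tau>t]\le2r.\tag{6}$$

**Step 2: Few agents continue.** By (6) and Markov's inequality,
$$\mathbb P(D_t<-2r\mid\tau>t)\le\tfrac12,\qquad\mathbb P(D_t\ge8r\mid\tau>t)\le\tfrac14.$$
Let $Q=\mathbb P(\,\cdot\mid\tau\ge t)$. Everyone who reaches $t$ with $D_t\ge8r$ continues. Hence
$$Q(D_t\ge8r)\le p_t/4,\qquad Q(D_t\ge-2r)\ge p_t/2.$$
Lemma 2 applies with $y=-\theta_t-2r$ and $s=10r$. It gives
$$p_t\le2\exp\left(-\frac{\alpha^2\lambda^2}{4000m^2}\right)\le\bar p.$$

**Step 3: Little option value passes to the previous period.** By (1), (5) and (6),
$$\mathbb E[C_t\mid\tau>t]\le2m+2\Lambda r\le6\Lambda m/\lambda.$$
Since $C_t^+=0$ on $\{\tau=t\}$, for $t\ge2$ we obtain
$$\mathbb E[O_{t-1}\mid\tau>t-1]=\mathbb E[C_t^+\mid\tau\ge t]=p_t\,\mathbb E[C_t\mid\tau>t]\le m.$$
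This completes the induction.

The last two claims follow from $\mathbb P(\tau>t)\le\bar p^{\,t}$ and $\mathbb E[u_\tau]-\mathbb E[u_1]=\sum_{t=1}^{L-1}\mathbb E[m_t\mathbf 1_{\{\tau>t\}}]$. □

*Remark* 1. Condition (4) is one-sided and does not mention Bayesian inference. Under (3), any choice of $\theta$ that persuades many agents to wait must systematically disappoint them in some period. ♦

*Remark* 2. The numerical constants are crude, but the orders are right. Proposition 1 shows that $m$ cannot exceed a constant multiple of $\alpha$. Its proof also shows that every continuation probability in that example is at least $\Phi(G^{-1}(\mu/\alpha))$. This equals $\exp\{-(1+o(1))\alpha^2/(2\mu^2)\}$ as $\mu/\alpha\to0$. ♦

**Corollary 1.** *Consider Example 2 with a fixed geometric bias. There is $c>0$ such that, for all large $L$, every steady state satisfies*
$$\mathbb P(\tau>1)\le2e^{-cL}.$$
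*The expected value of $g$ at stopping converges to $g(0,y_0)$, uniformly over steady states.*

*If instead $\delta$ is fixed and $\gamma=\gamma_L\to0$ with $|\gamma_L|\sqrt L\to\infty$, the same conclusions hold with the bound $2e^{-c\gamma_L^2L}$.*

*Proof.* By Claim 1, $m/\alpha$ is a constant multiple of $1/(|\gamma|\sqrt L)$. The proof of the claim shows that $\lambda$ and $\Lambda$ can be held fixed as $\gamma\to0$. So Theorem 1 applies for large $L$. Finally, $\mathbb E[g(\Delta,Y(\Delta))]\to g(0,y_0)$. □

For instance, let $g(s,y)=y$ and let the drift be a constant $\mu^\bullet>0$. The optimal payoff is $y_0+\mu^\bullet T$. The limiting steady-state payoff is $y_0$, however large $\mu^\bullet$ is.

The next result shows that steady states exist in the case where unraveling is most striking, namely when waiting is always profitable.

**Proposition 2.** *Suppose the bias is geometric and the drifts $m_t$ are bounded below by a positive constant. Then a steady state exists.*

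# 6 Learning Dynamics

I now ask whether a society that starts elsewhere ends up unraveling. I use two learning environments, both modeled on He's. In each, $\theta^n$ and $\tau^n$ denote the belief and the strategy at date $n$.

**Large generations.** Generation $0$ holds an arbitrary belief $\theta^0\in\mathbb R^L$. Generation $n$ uses a strategy that is optimal under $\Xi(\theta^n)$. Generation $n+1$ fits its model to the resulting histories, so that $\theta^{n+1}_t=-\mathbb E[H_t\mid\tau^n>t]$.

**One agent at a time.** Agents share a prior under which the $\theta_t$ are independent Gaussians, with arbitrary means $\theta_t^0$ and precisions $\nu_t>0$. Agent $n$ sees all earlier histories, updates by Bayes' rule, and maximizes her own expected payoff. Draws are independent across agents. Here $\theta^n$ is her posterior mean.

**Theorem 2.** *Suppose Assumption 1 holds, the bias is geometric with $\alpha=|\gamma|$, and either*

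*(i) $\delta=0$, or*

*(ii) payoffs are additive: $u_t=\sum_{j\le t}(\mu_j+\xi_j)$ for constants $\mu_j$.*

*There are $c_0,c>0$, depending only on $\lambda,\Lambda,\delta$, such that the following holds whenever $m\le c_0\alpha$. For all sufficiently large $n$ and all $1\le t<L$,*
$$\theta_t^n\le-\frac{\lambda\alpha^2}{40m},\qquad\mathbb P(\tau^n>t\mid\text{earlier histories})\le\exp\left(-\frac{c\,t\,\alpha^2}{m^2}\right).$$
*This holds from every initial belief with large generations, and almost surely with one agent at a time.*

The theorem does not require beliefs to converge or a steady state to exist. It applies even to a society that starts with the correct fundamentals.

The proof works backward from the deadline. Once beliefs about all later periods are very pessimistic, the current decision is nearly the last one. The data it generates then push the current estimate down until it is very pessimistic too.

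The theorem fixes $L$ and lets $n$ grow. It makes no claim about how long the process takes. I also leave open whether learning must unravel when memory is long and payoffs are not additive, although Theorem 1 covers the steady states in that case.

# 7 Extension: A Few Uncensored Histories

Return to Example 1 with $\delta=0$. Suppose that a randomly chosen share $\varepsilon\in(0,1]$ of histories records all $L$ draws, whenever the agent stopped. An **$\varepsilon$-steady state** is a steady state for these data. Condition (2) becomes
$$\varepsilon\theta_t+(1-\varepsilon)\,\mathbb E[D_t\mathbf 1_{\{\tau>t\}}]=0.\tag{7}$$
The welfare loss is $\mu\,\mathbb E[L-\tau]$.

**Proposition 3.** *Consider Example 1 with a geometric bias and $\delta=0$. An $\varepsilon$-steady state exists. There are constants $a,A>0$, depending only on $\mu$ and $\gamma$, such that in every $\varepsilon$-steady state:*

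*(a) $\mathbb E[L-\tau]\le A\,(1+\ln(1/\varepsilon))$.*

*(b) If (3) holds, $\varepsilon$ is sufficiently small and $L\ge1+\ln(1/\varepsilon)$, then $\mathbb E[L-\tau]\ge a\ln(1/\varepsilon)$.*

Pessimism about a period can be sustained only if a sizable fraction of the remaining records ends just before it. A floor of $\varepsilon$ allows this to happen only about $\ln(1/\varepsilon)$ times. So complete unraveling relies on the absence of such a floor, and following a small random sample of projects to the end is a powerful remedy.

# Appendix

# A Omitted Proofs

## A.1 Proof of Claim 1

Assumption 1(a) is immediate. With $\rho=\delta+\gamma$, we have $\xi_{t+1}=H_t+z_{t+1}$ and $H_{t+1}=\rho H_t+\gamma z_{t+1}$. So the coefficient of $z_j$ in $\xi_1+\dots+\xi_{j+i}$ is
$$w_i=1+\gamma(1+\rho+\dots+\rho^{i-1}),\qquad w_0=1.$$
There are three cases.

- If $\gamma>0$, then $w_i\in[1,\,1+\gamma/(1-\rho)]$.
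- If $\gamma<0\le\rho$, then $w_i\in[(1-\delta)/(1-\rho),\,1]$.
- If $\rho<0$, the sum in parentheses lies in $[0,1]$, so $w_i\in[1+\gamma,\,1]$.

The slopes in Assumption 1(b) are $w_i$ in Example 1 and $\sigma_0g_yw_i$ in Example 2. In Example 1 the drift is $\mu$. In Example 2, Itô's formula gives
$$|m_t|\le\sqrt\Delta\,\sup\left|g_s+\mu^\bullet g_y+\tfrac12\sigma_0^2g_{yy}\right|.\qquad\square$$

## A.2 Proof of Proposition 1

Put $\alpha=|\gamma|$, $\lambda=1-\alpha$ and $\Lambda=1/(1-\alpha)$. Index decisions by the number $n=L-t$ of periods left, and write $\vartheta_n=\theta_{L-n}$.

**Step 1: The unique steady state.** We have $C_t=f_n(D_t)$, where
$$f_1(d)=\mu+d,\qquad f_{n+1}(d)=\mu+d+\mathbb E\big[f_n(\vartheta_n+\gamma(d+Z))^+\big].$$
As in Lemma 1, $f_n$ has slopes in $[\lambda,\Lambda]$. Also $f_n(0)\ge\mu$. So $f_n$ has a unique zero, at a point $-\alpha y_n$ with
$$f_n(0)/\Lambda\le\alpha y_n\le f_n(0)/\lambda.\tag{8}$$

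Write $\gamma\xi_t=-\alpha Z$. The agent continues when $Z<k_n:=y_n+\vartheta_n/\alpha$. Condition (2) reads $\vartheta_n=-\alpha\ell(k_n)$, which is equivalent to $G(k_n)=y_n$. Thus $f_n$ determines $k_n$ and $\vartheta_n$, and these determine $f_{n+1}$. This gives a unique steady state, and $k_n$ does not depend on $L$.

Raising $f_n$ pointwise raises $y_n$, $k_n$ and $\vartheta_n$, and hence raises $f_{n+1}$. Since $f_2\ge f_1$, the sequence $k_n$ increases to a limit $k_\infty\le\infty$. The same comparison shows that $k_\infty$ is nondecreasing in $\mu$.

**Step 2: The dichotomy.** If $k_\infty<\infty$, then $\mathbb E[\tau]\le1/(1-\Phi(k_\infty))$ for every $L$.

For any $\theta$, the plan of continuing to the end shows that
$$f_n(d)\ge n\mu-\Lambda|d|-\Lambda\sum_{j<n}|\vartheta_j|.\tag{9}$$
Suppose $\mu>\Lambda\alpha\ell(k_\infty)$, where $\ell(\infty)=0$. By (8) and (9), $y_n$ grows at least linearly. So does $k_n\ge y_n-\ell(k_1)$. This has two consequences. First, if $k_\infty=\infty$, then
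$$\mathbb E[L-\tau]\le\sum_{n\ge1}n\,(1-\Phi(k_n))<\infty.$$
Second, if $k_\infty<\infty$, then $\mu\le\Lambda\alpha\ell(k_\infty)$.

Parts (a) and (b) hold with $\mu^*=\sup\{\mu:k_\infty<\infty\}$.

**Step 3: The size of the threshold.** Since $\mathbb E[(k_n-Z)^+]=\Phi(k_n)y_n$, the difference $f_{n+1}(0)-\mu$ lies between $\lambda\alpha\Phi(k_n)y_n$ and $\Lambda\alpha\Phi(k_n)y_n$. By (8),
$$\frac{\mu/\alpha+\lambda\Phi(k_n)y_n}{\Lambda}\le y_{n+1}\le\frac{\mu/\alpha+\Lambda\Phi(k_n)y_n}{\lambda},\qquad y_1=\frac\mu\alpha.$$
If $\mu/\alpha\le G(k)(\lambda-\Lambda\Phi(k))$ for some $k$, the right inequality gives $k_n\le k$ for all $n$, by induction. If $k_\infty=k$ is finite, the left inequality gives $\mu/\alpha\le G(k)(\Lambda-\lambda\Phi(k))$. Together with Step 2, this shows that
$$\sup_kG(k)(\lambda-\Lambda\Phi(k))\le\frac{\mu^*}{\alpha}\le\sup_k\min\big\{G(k)(\Lambda-\lambda\Phi(k)),\ \Lambda\ell(k)\big\}.$$

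The left side is positive, as one sees by taking $k$ very negative. Its lower limit as $\alpha\to0$ is at least $\kappa$. Splitting at $k=1$ bounds the right side by
$$\max\{\kappa+(\Lambda-\lambda)G(1),\ \Lambda\ell(1)\}.$$
This is finite. It tends to $\kappa$ because $\ell(1)<0.29<G(0)/2\le\kappa$. □

## A.3 Proof of Proposition 2

Suppose $m_t\ge\underline m>0$, and put $r_0=\underline m/\Lambda$. Set $\theta_0=0$. For each integer $k\ge1$, let the agent continue at $t$ with probability $\min\{1,(1+kC_t)^+\}$. Under this rule, $h_t(\theta):=\mathbb E[D_t\mathbf 1_{\{\tau>t\}}]$ is continuous in $\theta$.

I choose bounds $M_1,\dots,M_{L-1}$ recursively. Suppose $\theta_j\ge-M_j$ for $1\le j<t$, and let $E=\{H_j>M_j\text{ for }1\le j<t\}$. By (1), on $E$ the agent reaches period $t$, and she continues if $D_t\ge-r_0$. Hence
$$\mathbb E[D_t^+\mathbf 1_E]-\mathbb E[D_t^-]\ \le\ h_t(\theta)\ \le\ \mathbb E[D_t^+]-\frac{r_0}2\,\mathbb P\left(E,\ -r_0\le D_t\le-\frac{r_0}2\right).$$

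The lower bound tends to infinity as $\theta_t\to\infty$. For the upper bound, note that $(H_1,\dots,H_t)$ is a nondegenerate Gaussian vector with nonnegative covariances. So $\mathbb P(E\mid H_t=y)$ is positive and nondecreasing in $y$. Gaussian tails give
$$\mathbb E[D_t^+]=o\big(\mathbb P(-r_0\le D_t\le-r_0/2)\big)\qquad\text{as }\theta_t\to-\infty.$$
We can therefore choose $M_t$, independently of $k$ and of the later coordinates, so that $h_t>0$ at $\theta_t=M_t$ and $h_t<0$ at $\theta_t=-M_t$.

By the Poincaré–Miranda theorem, a continuous map with these signs on opposite faces of a box has a zero in the box. Call it $\theta^k$. Let $q_t^k$ be the associated probability of $\tau>t$ given the draws.

Along a subsequence, $\theta^k\to\theta$ and $q_t^k\to q_t$ weakly in $L^2$ for every $t$. Then $q_t$ depends only on the first $t$ draws, $1=q_0\ge q_1\ge\dots\ge0$, and $\mathbb E[D_tq_t]=0$. Since $C_t$ is continuous in $\theta$, dominated convergence gives $q_t=q_{t-1}$ on $\{C_t>0\}$ and $q_t=0$ on $\{C_t<0\}$. So continuing with probability $q_t/q_{t-1}$ is optimal, and together with $\theta$ it forms a steady state. □

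## A.4 Proof of Theorem 2

I first describe the behavior of agents who arrive one at a time. Let $N_t^n$ be the number of agents before $n$ who continued past period $t$. The likelihood factors over residuals, so the posterior coordinates are independent Gaussians with precisions $\nu_t+N_t^n$ and means
$$\theta_t^n=\frac{\nu_t\theta_t^0+\sum_{k<n}\mathbf 1_{\{\tau^k>t\}}(\xi_{t+1}^k-H_t^k)}{\nu_t+N_t^n}.\tag{10}$$

Agent $n$ thus regards her residuals as independent, with means $\theta_t^n$ and variances $1+1/(\nu_t+N_t^n)$. In the proof of Lemma 1, the extra noise changes the expectation of $v$ by at most $\Lambda/\sqrt{\nu_t+N_t^n}$. So (1) holds for her at $\theta=\theta^n$, with $m_t$ replaced by a term of absolute value at most
$$m+\Lambda/\sqrt{\nu_t+N_t^n}.$$

Call an agent **precise** if (1) holds with these terms bounded in absolute value by $2m$. Members of large generations are always precise. In the next two lemmas, the agent's belief is held fixed.

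**Lemma A.1.** *Under (i) or (ii), every agent's strategy satisfies $\mathbb P(H_t\ge y\mid\tau\ge t)\ge\mathbb P(H_t\ge y)$ for all $y$.*

*Proof.* Under (i), $H_t$ is independent of $\{\tau\ge t\}$.

Under (ii), $u_{j+i}-u_j$ is the sum of $H_j(1+\rho+\dots+\rho^{i-1})$ and a function of the residuals after period $j$. The coefficient of $H_j$ is positive for every $i\ge1$. So $C_j$ is a strictly increasing function of $H_j$ alone. Up to a null set, both $\{\tau\ge t\}$ and $\{H_t\ge y\}$ are therefore increasing events in the independent variables $\gamma\xi_1,\dots,\gamma\xi_t$. Such events are nonnegatively correlated, by the inequality of Harris (1960). □

For the rest of the proof, put
$$r=\frac{4m}\lambda,\qquad B=\frac{\alpha^2}{10r}=\frac{\lambda\alpha^2}{40m},\qquad K=\frac\Lambda{1-\delta}.$$
Choose $c_0$ so that $m\le c_0\alpha$ implies $8r\le\alpha$ and
$$K\,\mathbb E\big[(\alpha Z+2r-(1-\delta)B)^+\big]\le\frac{\lambda r}2,\qquad\Phi\left(-\frac{B+r}\alpha\right)>\exp\left(-\frac{\alpha^2}{160r^2}\right).\tag{11}$$
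This is possible by Gaussian tail estimates. Indeed, let $x=r/\alpha\to0$. After division by $\alpha$, the left side of the first inequality vanishes faster than any power of $x$. The logarithm of the left side of the second is asymptotic to $-1/(200x^2)$.

**Lemma A.2.** *Consider a precise agent with $\theta_j\le-B$ for $t<j<L$. Put*
$$y=\min\{-\theta_t-r,\ B+r\},\qquad J=y+4r\,\mathbf 1_{\{H_t\ge y+4r\}}.$$
*Then $H_t\ge J$ on $\{\tau>t\}$, and*
$$\mathbb E[J\mid\tau>t]\ge\min\{-\theta_t+r,\ B+r\}.$$

*Proof.* I first show by backward induction that
$$C_j^+\le K(H_j-B+r)^+\qquad\text{for }t<j\le L,\tag{12}$$
where $H_L$ is defined by the same geometric formula. This is trivial for $j=L$.

Suppose (12) holds at $j+1$, where $j\ge t$. We have
$$H_{j+1}-B+r\le\delta(H_j-B-r)+\gamma\xi_{j+1}+2r-(1-\delta)B.$$
By (11), $O_j\le K\delta(H_j-B-r)^++\lambda r/2$. Since $2m=\lambda r/2$, equation (1) gives
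$$C_j\le\lambda r+K\delta(H_j-B-r)^++\Lambda D_j^+-\lambda D_j^-.\tag{13}$$
If $j>t$, then $D_j\le d:=H_j-B$. When $d\ge0$, the right side of (13) is at most $\lambda r+(K\delta+\Lambda)d\le K(d+r)$. When $d<0$, it is at most $\lambda(d+r)$. This proves (12).

Now use (13) at $j=t$. If $H_t<y$, then $H_t<B+r$ and $D_t<-r$, so $C_t<0$. Hence $H_t\ge y$ on $\{\tau>t\}$, which implies $H_t\ge J$ there.

If $y=B+r$, the bound on the expectation is immediate. Otherwise $y=-\theta_t-r<B+r$. Let $Q=\mathbb P(\,\cdot\mid\tau\ge t)$. The variance of $H_t$ is at least $\alpha^2$, so Lemma A.1 and (11) give
$$Q(H_t\ge y)>\exp\left(-\frac{\alpha^2}{160r^2}\right).$$
The contrapositive of Lemma 2, with $s=4r$, yields
$$Q(H_t\ge y+4r)>\tfrac12Q(H_t\ge y)\ge\tfrac12Q(\tau>t).$$
Everyone with $H_t\ge y+4r$ has $D_t\ge3r$ and continues. So $\mathbb E[J\mid\tau>t]\ge y+2r=-\theta_t+r$. □

I now show, by backward induction on $t$, that eventually $\theta_t^n\le-B$.

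**Step 1: Large generations.** Suppose the claim holds for all later periods. Lemma A.2 gives
$$-\theta_t^{n+1}\ge\min\{-\theta_t^n+r,\ B+r\}$$
for all large $n$. The claim follows for period $t$.

For agents who arrive one at a time, I use two standard facts (Williams, 1991, Sections 12.14–12.15). First, a sum of adapted indicators almost surely diverges exactly when the sum of their conditional probabilities does, and the ratio of the two sums then tends to one. Second, a square-integrable martingale almost surely converges where the sum of its conditional variances is finite, and is of smaller order than that sum elsewhere. Write $q_t^n=\mathbb P(\tau^n>t\mid\text{earlier histories})$.

**Step 2: Every period is observed infinitely often.** Clearly $N_0^n\to\infty$. Suppose $N_{t-1}^n\to\infty$ almost surely, so that $\sum_nq_{t-1}^n=\infty$. On the event that $N_t^n$ stays bounded, $\theta_t^n$ is eventually constant. An agent who reaches $t$ continues whenever $\lambda D_t>m+\Lambda/\sqrt{\nu_t}$. By Lemma A.1, $q_t^n/q_{t-1}^n$ is therefore bounded away from zero on that event. Then $\sum_nq_t^n=\infty$, so the event is null.

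Thus $N_t^n\to\infty$ for all $t$, and almost surely all late agents are precise.

**Step 3: One agent at a time.** Suppose that, almost surely, $\theta_j^n\le-B$ for all $j>t$ and all large $n$. Define $J_n$ from agent $n$'s belief as in Lemma A.2. Let $\bar J_n$ be its expectation given the earlier histories and the event $\tau^n>t$. The variables
$$\mathbf 1_{\{\tau^n>t\}}\,(J_n-\bar J_n-\xi_{t+1}^n)$$
are martingale differences with conditional variances at most $(1+16r^2)q_t^n$. Their partial sums are therefore $o(N_t^n)$ almost surely.

Let $b_i$ be the value of $-\theta_t^n$ after $i$ agents have continued past $t$, and put
$$a_i=\frac1{\nu_t+i}\sum_{j=1}^i\min\{b_{j-1}+r,\ B+r\}.$$
Lemma A.2 applies to all but finitely many agents. Together with (10) and the martingale bound, it gives $b_i\ge a_i-o(1)$. So, for large $i$, we have $b_i\ge a_i-r/2$ and
$$a_{i+1}-a_i=\frac{\min\{b_i+r,B+r\}-a_i}{\nu_t+i+1}\ge\frac{\min\{r/2,\ B+r-a_i\}}{\nu_t+i+1}.$$
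The harmonic series diverges, so $a_i$ eventually reaches $B+r/2$. The same inequality keeps it at or above that level afterward. Hence $b_i\ge B$ for large $i$, which completes the induction.

**Step 4: Behavior.** In either environment, all late agents are precise and have $\theta_j^n\le-B$ for $1\le j<L$. By Lemma A.2, $\tau^n>t$ requires $H_j\ge B-r\ge B/2$ for every $j\le t$. The sum $H_1+\dots+H_t$ is a centered Gaussian with variance at most $t\alpha^2/(1-\delta)^2$. Therefore
$$\mathbb P(\tau^n>t\mid\text{earlier histories})\le\exp\left(-\frac{t(1-\delta)^2B^2}{8\alpha^2}\right).$$
This is the stated bound, with $c=(1-\delta)^2\lambda^2/12800$. □

## A.5 Proof of Proposition 3

Use the notation of Section A.2. Let $q_t=\mathbb P(\tau>t)$. Then $\pi_t=\varepsilon+(1-\varepsilon)q_t$ is the probability that draw $t+1$ is recorded.

**Existence.** The fitted parameter is $\theta_t=-\gamma\,\mathbb E[\xi_t\mid\text{draw }t+1\text{ is recorded}]$. Given that draw $t$ is recorded, $\xi_t$ is standard normal, and the next draw is recorded with probability $\pi_t/\pi_{t-1}$.

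For any event $E$, Jensen's inequality gives $e^{s\mathbb E[Z\mid E]}\le e^{s^2/2}/\mathbb P(E)$ for all $s$. Hence $\mathbb E[Z\mid E]^2\le2\ln(1/\mathbb P(E))$. So, whatever strategy generates the data,
$$\sum_{t=1}^{L-1}\theta_t^2\le2\alpha^2\sum_{t=1}^{L-1}\ln\frac{\pi_{t-1}}{\pi_t}\le2\alpha^2\ln\frac1\varepsilon.\tag{14}$$
Optimal cutoffs are continuous in the belief, and the fitted parameter is continuous in the cutoffs. Brouwer's theorem on the ball (14) gives an $\varepsilon$-steady state.

**Part (a).** Let $n=L-t$. By (9), (14) and the Cauchy–Schwarz inequality,
$$C_t\ge n\mu-\Lambda\alpha|\xi_t|-\Lambda\alpha\sqrt{2n\ln(1/\varepsilon)}.$$
For $n\ge n_0:=8\Lambda^2\alpha^2\ln(1/\varepsilon)/\mu^2$, stopping therefore requires $|\xi_t|\ge n\mu/(2\Lambda\alpha)$. Hence
$$\mathbb E[L-\tau]\le n_0+\sum_{n\ge1}n\,\mathbb P\left(|Z|\ge\frac{n\mu}{2\Lambda\alpha}\right),$$
and the series converges.

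**Part (b).** Let $\Phi(k)$ be the probability of continuing in period $t$, given that it is reached. By (8), $\alpha k\ge\theta_t+\mu/\Lambda$. By (7), $-\alpha\ell(k)\le\theta_t\le0$. So $G(k)\ge\mu/(\alpha\Lambda)$, that is,
$$k\ge\underline k:=G^{-1}\big(\mu/(\alpha\Lambda)\big).$$
For $\varepsilon\le1/2$, equation (7) then gives
$$\mathbb E[D_t\mid\tau>t]=\frac{-\varepsilon\theta_t}{(1-\varepsilon)q_t}\le\frac{2\varepsilon\alpha\ell(\underline k)}{q_{L-1}}.$$

Put $M=\max\{2,\ 2\lambda\alpha\ell(\underline k)/\mu\}$. If $q_{L-1}\ge M\varepsilon$, then (4) holds. Theorem 1 would give $q_{L-1}\le6^{-(L-1)}\le\varepsilon$, a contradiction. So $q_{L-1}<M\varepsilon$.

Take $\varepsilon<1/(2M)$, and let $j$ be the largest integer with $\Phi(\underline k)^j\ge2M\varepsilon$. Since $\Phi(\underline k)^{L-1}\le q_{L-1}<M\varepsilon$, we have $j<L-1$. Also $q_{L-1}\ge q_{L-1-j}\Phi(\underline k)^j$, so $q_{L-1-j}<1/2$. Therefore
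$$\mathbb E[L-\tau]\ge\frac{j+1}2\ge\frac{\ln(1/(2M\varepsilon))}{2\ln(1/\Phi(\underline k))}.$$
For small $\varepsilon$, this is at least a positive constant times $\ln(1/\varepsilon)$. □
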